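\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rup}{\overline{R}}
\newcommand{\Rlo}{\underline{R}}
\DeclareMathOperator{\sd}{sd}

\title{Sharp Conditions for Constant Exploration in\\ Time-Varying Gaussian Process Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when GP-UCB can track a drifting objective with an exploration parameter $\beta$ that depends on neither the horizon nor the drift rate $\epsilon$. For kernels with regular spectral densities, the answer is governed by quasi-analyticity. On a finite action set, if the logarithmic integral of the temporal spectrum diverges, as for the squared exponential kernel, the average regret vanishes as $\epsilon\to0$ for every $\beta>0$. If it converges, as for Markov and Mat\'ern drift, the regret has a floor $e^{-\beta/2+o(\beta)}$. On a torus with Markov or Mat\'ern drift, the same integral for the spatial kernel decides whether there is a floor. On a cube such drift always leaves one. We also prove that the rule $\beta\propto\log(1/\epsilon)$ proposed by Mandl and Kekkonen has the right order on finite sets, and we identify its critical slope: under Markov drift, $\beta=\lambda\log(1/\epsilon)$ gives average regret $\epsilon^{\min(\lambda,1)/2+o(1)}$.
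\end{abstract}

\section{Introduction}
\label{sec:intro}

A controller, an instrument or a recommendation system that runs for a long time has to be retuned as its environment changes. Each trial setting returns one noisy measurement, and a poor setting is paid for when it is tried.

Gaussian process (GP) bandits are a standard model for such problems. The best-known algorithm, GP-UCB \citep{srinivas2012}, maximizes the posterior mean plus $\sqrt\beta$ posterior standard deviations. Its classical analysis lets $\beta$ grow with time, while implementations often fix $\beta$ at a small number. In static finite-armed bandits the appropriate level is well understood and is about $2\log T$ for horizon $T$ \citep{ren2024,han2024}.

\citet{bogunovic2016} extended GP-UCB to objectives that follow a Markov recursion with drift rate $\epsilon$, and \citet{imamura2020} allowed irregular evaluation times. Both use growing schedules. \citet{slivkins2008} had earlier studied the steady-state regret of finitely many Brownian arms. For general temporal kernels, \citet{bardou2025} showed that a continuous spectral component forces linear regret on every algorithm at any fixed sampling frequency. This covers the squared exponential and Mat\'ern kernels alike. The meaningful goal for these kernels is therefore an average regret that tends to zero as the drift slows.

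Our starting point is the work of \citet{mandl2026}. They showed that under Markov drift $\beta$ need not depend on the horizon, and obtained average regret $\widetilde{\mathcal O}(\epsilon^{1/4})$ for the squared exponential spatial kernel with $\beta$ of order $\log(1/\epsilon)$. That choice balances the terms of an upper bound. It is supported by their simulations, but it was not known to be needed. As their main open direction, they ask which forms of nonstationarity, among general temporal kernels, keep the posterior from becoming overconfident.

We give this question a precise form: \emph{for which priors does a fixed $\beta$ give vanishing average regret as $\epsilon\to0$?} Confidence-bound analyses cannot decide it, because at fixed $\beta$ the confidence intervals fail in a fixed fraction of the rounds. Table~\ref{tab:summary} shows our answer. In each case either every $\beta>0$ suffices, however small, or no $\beta$ does.

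\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Domain & Temporal kernel & Spatial kernel & Regret at fixed $\beta>0$ as $\epsilon\to0$\\
\midrule
finite & quasi-analytic & any & vanishes\\
finite & not quasi-analytic & any & floor $e^{-\beta/2+o(\beta)}$\\
torus & Markov or Mat\'ern & quasi-analytic & vanishes\\
torus & not quasi-analytic & not quasi-analytic & positive floor\\
cube & not quasi-analytic & any & floor at least $e^{-\beta/2+o(\beta)}$\\
\bottomrule
\end{tabular}
\caption{Results under Assumption~\ref{ass:kernels}. Squared exponential kernels are quasi-analytic. Mat\'ern kernels, including the Markov kernel, are not.}
\label{tab:summary}
\end{table}

Thus the forgetting built into the Markov model is not enough to remove the need for exploration. What removes it is the ability to extrapolate from the points that the algorithm exploits. On a finite set, extrapolation in time does this. On a torus, the motion of a local maximizer reveals the derivatives of the objective one order at a time, and these determine the objective everywhere.

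The lower bounds also address the logarithmic rule. Under Markov drift on a cube or a finite set, any regret rate polynomial in $\epsilon$ requires $\beta\gtrsim\log(1/\epsilon)$. On a finite set the critical slope is exactly one, whatever the number of actions and their covariance.

Two other lines of work are related. Greedy policies can succeed when random contexts supply exploration \citep{kannan2018,bastani2021}, and \citet{gornet2025} relate the behavior of a greedy Kalman-filter policy to observability. Here the action set is fixed, and the information has to come from the algorithm's own choices. In static noiseless optimization, analytic and Mat\'ern kernels are separated in the opposite direction: expected improvement is consistent for the latter \citep{vazquez2010} and can fail for the former \citep{yarotsky2013}.

Section~\ref{sec:problem} defines the model. Section~\ref{sec:floor} states the two dichotomies and outlines their proofs. Section~\ref{sec:log} treats exploration that depends on the drift rate, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendices.

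\section{Problem setting}
\label{sec:problem}

Let $F$ be a centered Gaussian field with covariance $k_S(x,x')\kappa(s-s')$, where $k_S(x,x)\le1$ and $\kappa(0)=1$. For a drift rate $\epsilon\in(0,1]$, the objective in round $t$ is $f_t=F(\cdot,\epsilon t)$. The learner picks $x_t\in\cS$ and sees
\[
y_t=f_t(x_t)+z_t,\qquad z_t\sim\mathcal N(0,\sigma^2)\text{ i.i.d.},\quad\sigma>0,
\]
with noise independent of $F$. Letting $\epsilon\to0$ means slowing the drift or, equivalently, sampling a fixed process more often. The choice $\kappa(s)=e^{-|s|/2}$ is the \emph{Markov model} of \citet{bogunovic2016}, whose drift parameter is $1-e^{-\epsilon}\sim\epsilon$. We write $g$ for a generic draw from $\mathcal{GP}(0,k_S)$.

Let $\E_t$ and $\sd_t$ denote expectation and standard deviation given the history $\mathcal H_{t-1}=\{(x_i,y_i)\}_{i<t}$. Put $\mu_t(x)=\E_tf_t(x)$ and $\sigma_t(x)=\sd_tf_t(x)$. Constant-$\beta$ TV-GP-UCB selects
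\begin{equation}
x_t\in\arg\max_{x\in\cS}\big(\mu_t(x)+\sqrt\beta\,\sigma_t(x)\big),
\label{eq:ucb}
\end{equation}
with ties broken by any measurable rule. With $r_t=\max_\cS f_t-f_t(x_t)$ and $R_T=\sum_{t\le T}r_t$, its long-run average regret lies between
\[
\Rlo(\epsilon,\beta)=\liminf_{T\to\infty}\frac{\E R_T}{T}
\qquad\text{and}\qquad
\Rup(\epsilon,\beta)=\limsup_{T\to\infty}\frac{\E R_T}{T}.
\]
We say that $\beta$ \emph{suffices} if $\Rup(\epsilon,\beta)\to0$ as $\epsilon\to0$, and that it \emph{leaves a floor} if $\liminf_{\epsilon\to0}\Rlo(\epsilon,\beta)>0$.

A \emph{regular profile} is a nonincreasing function $p:[0,\infty)\to(0,\infty)$ such that $u\mapsto\log p(e^u)$ is concave for large $u$. Its logarithmic integral is
\[
J(p)=\int_1^\infty\frac{\log(1/p(r))}{r^2}\,dr .
\]

\begin{assumption}[Regular kernels]
\label{ass:kernels}
The temporal kernel is $\kappa(s)=\int_\R e^{i\omega s}p_T(|\omega|)\,d\omega$ for a regular profile $p_T$. The domain is of one of three types, where $p_S$ denotes a regular profile.
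\begin{itemize}[leftmargin=4ex,itemsep=0pt]
\item Finite: $|\cS|=K\ge2$, and $k_S$ is any positive definite matrix.
\item Torus: $\cS=(\R/2\pi\mathbb Z)^d$ and $k_S(x,x')=\sum_{\omega\in\mathbb Z^d}e^{i\omega\cdot(x-x')}p_S(|\omega|)$.
\item Cube: $\cS=[0,1]^d$ and $k_S(x,x')=\int_{\R^d}e^{i\omega\cdot(x-x')}p_S(|\omega|)\,d\omega$, where $\int|\omega|^{4+a}p_S(|\omega|)\,d\omega<\infty$ for some $a>0$.
\end{itemize}
\end{assumption}

This assumption is in force throughout. The moment condition on the cube holds for the squared exponential kernel and for Mat\'ern kernels with $\nu>2$. We call a kernel \emph{quasi-analytic} if its profile has $J(p)=\infty$. In time, this is the condition of \citet{krein1945} for a process to be determined by its noiseless past. The squared exponential profile $e^{-cr^2}$ and the Cauchy profile $e^{-cr}$ have $J=\infty$. The Mat\'ern profiles $(c+r^2)^{-\nu-d/2}$ have $J<\infty$, and the Markov model is the temporal Mat\'ern kernel with $\nu=1/2$. The profile $e^{-\sqrt r}$ also has $J<\infty$, although its sample paths are infinitely differentiable.

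\section{When a fixed exploration parameter suffices}
\label{sec:floor}

\subsection{Finite action sets: the temporal kernel decides}

\begin{theorem}[Temporal dichotomy]
\label{thm:time}
Let $\cS$ be finite.
\begin{enumerate}[label=(\roman*),leftmargin=5ex]
\item If $J(p_T)=\infty$, then every $\beta>0$ suffices. For $\kappa(s)=e^{-s^2/2}$,
\[
\Rup(\epsilon,\beta)\le C_\beta\exp\big(-\log^{1/5}(1/\epsilon)\big).
\]
\item If $J(p_T)<\infty$, then for every $\eta>0$ there is $c_\eta>0$ such that, for all $\beta\ge0$,
\[
c_\eta e^{-(1+\eta)\beta/2}\le\liminf_{\epsilon\to0}\Rlo(\epsilon,\beta)\le\limsup_{\epsilon\to0}\Rup(\epsilon,\beta)\le Ke^{-\beta/2}.
\]
\end{enumerate}
\end{theorem}

Part (i) is proved in Appendix~\ref{app:time}. Under a quasi-analytic kernel, an action played $1/\epsilon$ times stays predictable for $M/\epsilon$ rounds, for any fixed $M$, once $\epsilon$ is small. The difficulty is to show that every action is played that often. Suppose the algorithm uses only a set $B$ of predictable actions. By \eqref{eq:ucb}, an action outside $B$ then has posterior probability at most about $\Phi(-\sqrt\beta)<1/2$ of beating all of $B$, where $\Phi$ is the standard normal distribution function. But in the rounds when the rewards on $B$ are all near zero, it beats them about half the time. The posterior is calibrated, so this cannot last, and $B$ must grow.

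The lower bound in (ii) follows from Theorem~\ref{thm:lower} below. The upper bound is elementary and is proved in Appendix~\ref{app:markov}.

\subsection{Continuous domains: the spatial kernel and the boundary decide}

By Theorem~\ref{thm:time}, Markov drift leaves a floor on every finite grid. The floor can disappear on the continuum.

\begin{theorem}[Spatial dichotomy]
\label{thm:space}
Let $\kappa$ be a Mat\'ern kernel of any smoothness $\nu>0$, for instance the Markov kernel.
\begin{enumerate}[label=(\roman*),leftmargin=5ex]
\item On the torus, every $\beta>0$ suffices if $J(p_S)=\infty$, and every $\beta\ge0$ leaves a floor if $J(p_S)<\infty$.
\item On the cube, every $\beta\ge0$ leaves a floor. If $J(p_S)=\infty$ and $\beta>0$, the floor is incurred at the boundary: for every compact $\cS_0\subset(0,1)^d$,
\begin{equation}
\lim_{\epsilon\to0}\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E\big[r_t\one\{x_t\in\cS_0\}\big]=0 .
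\label{eq:interior}
\end{equation}
\end{enumerate}
\end{theorem}

In the Markov model with a periodic squared exponential kernel, GP-UCB therefore tracks the global maximum with an arbitrarily small fixed bonus.

The positive statements are proved in Appendix~\ref{app:space}. For any $\beta>0$, most interior queries are nearly critical points of $f_t$. If the posterior variance stayed large somewhere, some function $h(x,s)$ in the unit ball of the reproducing kernel Hilbert space (RKHS) would be large there and nearly zero at all these queries. However, critical points move as roughly in time as $F$ does, and RKHS functions are strictly smoother. An entropy argument shows that critical points cannot follow a regular zero set of $h$. So $\nabla h$ is also nearly zero along them, and then so is each higher derivative. Quasi-analyticity forces $h$ to be small everywhere. This passage from one derivative to the next is in the spirit of the lemma of \citet{norris1986}.

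On the cube the maximizer can rest at a corner, where it does not move and this source of information is lost. The negative statements are proved in Appendix~\ref{app:lower}.

\section{Drift-dependent exploration}
\label{sec:log}

\subsection{Logarithmic exploration is necessary}

\begin{theorem}[Cost of too little exploration]
\label{thm:lower}
Let $\cS$ be finite or a cube, and let $J(p_T)<\infty$. For every $\eta>0$ there are $c_\eta,\epsilon_\eta>0$ such that
\[
\Rlo(\epsilon,\beta)\ge c_\eta e^{-(1+\eta)\beta/2}\qquad\text{for all }\beta\ge0\text{ and }\epsilon\le\epsilon_\eta .
\]
\end{theorem}

The bound is uniform in $\beta$, so it applies when $\beta$ depends on $\epsilon$. Average regret $\widetilde{\mathcal O}(\epsilon^a)$ requires $\beta\ge(2a-o(1))\log(1/\epsilon)$. In particular, the rate $\widetilde{\mathcal O}(\epsilon^{1/4})$ of \citet{mandl2026} cannot be reached on the cube with $\beta=o(\log(1/\epsilon))$.

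The proof, in Appendix~\ref{app:lower}, starts from the fact that low regret requires an accurate posterior at every point. An accurate posterior then keeps the algorithm at its incumbent while fresh uncertainty builds up elsewhere. A rival is tried only when it is within $\sqrt\beta$ standard deviations of the incumbent. For a while before that, it is already better with probability $e^{-\beta/2+o(\beta)}$.

\subsection{The critical slope under Markov drift}

\begin{theorem}[Regret as a function of $\beta$]
\label{thm:markov}
Let $\cS$ be finite and $\kappa(s)=e^{-|s|/2}$. There are $c,C,\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$,
\begin{align}
\Rup(\epsilon,\beta)&\le C\big(e^{-\beta/2}+\beta\sqrt\epsilon\big)&&\text{for all }\beta\ge1,\label{eq:markov_up}\\
\Rlo(\epsilon,\beta)&\ge c\min\{1,\beta\sqrt\epsilon\}&&\text{for all }\beta\ge0.9\log(1/\epsilon).\label{eq:markov_lo}
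\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:markov}. As in \citet{slivkins2008}, the main cost comes from periods in which two actions are nearly tied.

\begin{corollary}[The logarithmic law]
\label{cor:slope}
In the setting of Theorem~\ref{thm:markov}, for every fixed $\lambda>0$,
\[
\Rup\big(\epsilon,\lambda\log(1/\epsilon)\big)=\epsilon^{\min(\lambda,1)/2+o(1)}\qquad\text{as }\epsilon\to0 .
\]
Moreover $\inf_\beta\Rup(\epsilon,\beta)=\Theta(\sqrt\epsilon\log(1/\epsilon))$, and $\beta=\log(1/\epsilon)$ attains this order. Any choice $\beta(\epsilon)$ that attains it satisfies
\[
(1-o(1))\log(1/\epsilon)\le\beta(\epsilon)=\mathcal O(\log(1/\epsilon)).
\]
The same statements hold for $\Rlo$.
\end{corollary}

Indeed, \eqref{eq:markov_up} gives all the upper bounds on regret. For $\beta\le\lambda\log(1/\epsilon)$ with $\lambda<1$, Theorem~\ref{thm:lower} gives regret at least $\epsilon^{\lambda/2+o(1)}$. The remaining values of $\beta$ are covered by \eqref{eq:markov_lo}.

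\paragraph{Comparison with the earlier simulations.}
\citet{mandl2026} simulate the Markov model on a finite $20\times20$ grid. At $\log(1/\epsilon)=2.30,\ 4.61,\ 6.91$ they report best constants $2.12,\ 4.34,\ 6.36$, a slope of $0.92$. Balancing their bound gives slope $3/2$, and they draw no conclusion from the value of the fitted slope. It is close to the critical slope $1$ of Corollary~\ref{cor:slope}. Our result is asymptotic and its constants depend on $K$, so this agreement is only suggestive.

\section{Conclusion}
\label{sec:conclusion}

Whether drift can replace a growing exploration bonus is a question of unique continuation. On finite sets it can exactly when the temporal kernel is quasi-analytic. On a torus with Mat\'ern drift it can exactly when the spatial kernel is. Under Markov drift on finite sets and cubes, $\beta$ must grow at least logarithmically in $1/\epsilon$ to give a polynomial rate.

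The positive results do not recommend a small $\beta$ in practice. The rate in Theorem~\ref{thm:time}(i) is slow, and Theorem~\ref{thm:space} gives no rate. We have not settled continuous domains with a quasi-analytic temporal kernel, nor the positive part of Theorem~\ref{thm:space} beyond Mat\'ern drift. Corollary~\ref{cor:slope} identifies the critical slope, but it bounds the exact regret minimizer from above only up to a constant factor.

\appendix
\numberwithin{theorem}{section}

\section{Preliminaries}
\label{app:prelim}

Constants $c,C$ may depend on $\cS$, the kernels and $\sigma$, but never on $\epsilon$ or $t$. They may depend on $\beta$ in Appendices~\ref{app:time} and~\ref{app:space} only.

A regular profile that is integrable over $\R^d$ or summable over $\mathbb Z^d$ has log-log slope eventually below $-d$. The kernels are therefore H\"older continuous, and for some $\alpha\in(0,1]$,
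\begin{equation}
\sqrt{2-2\kappa(s)}\le C|s|^\alpha .
\label{eq:holder}
\end{equation}
By Kolmogorov's criterion, $F$ and the spatial derivatives used below have jointly continuous versions. By Fernique's theorem, their suprema over compact sets have all moments.

Let $\HH_S$, $\HH_T$ and $\HH=\HH_S\otimes\HH_T$ be the RKHSs of $k_S$, $\kappa$ and $F$. For the cube we take $\HH_S$ on all of $\R^d$. The sections $h(\cdot,s)$ and $h(x,\cdot)$ of $h\in\HH$ have norms at most $\|h\|_\HH$. Given $\mathcal H_{t-1}$, the field $F$ is Gaussian, with the same covariance as if the design $x_{1:t-1}$ had been fixed in advance. For any finite combination $\Lambda$ of point evaluations, the formula for the posterior precision gives
\begin{equation}
\sd_t(\Lambda F)=\max\Big\{\Lambda h:\ \|h\|_\HH^2+\sigma^{-2}\sum_{i<t}h(x_i,\epsilon i)^2\le1\Big\}.
\label{eq:variational}
\end{equation}

\subsection{Quasi-analyticity}

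We use two classical theorems. The first is the Denjoy--Carleman theorem \citep[Theorem~19.11]{rudin1987}. Let $(M_n)$ be log-convex with $\int_1^\infty r^{-2}\log\sup_n(r^n/M_n)\,dr=\infty$. Then a function on $\R$ with $\|\varphi^{(n)}\|_\infty\le CM_n$ for all $n$ that vanishes to infinite order at a point is zero.

The second is the Paley--Wiener construction \citep[Chapter~IV.D]{koosis1988}. Let $p>0$ be nonincreasing and integrable with $J(p)<\infty$. Then every interval supports a nonzero continuous function $\varphi$ with $|\hat\varphi(\omega)|\le Cp(|\omega|)$.

\begin{lemma}
\label{lem:qa}
Let $H$ be the RKHS of a stationary kernel on $\R^d$ or the torus with regular profile $p$.
\begin{enumerate}[label=(\roman*),leftmargin=5ex,itemsep=0pt]
\item If $J(p)=\infty$, the unit ball of $H$ is bounded in every $C^m$, and a member of $H$ that vanishes to infinite order at a point is zero.
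\item If $J(p)<\infty$, every ball supports a nonzero member of $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $r_0\ge1$ be such that $\phi(u)=\frac14\log(1/p(e^u))$ is convex for $u\ge\log r_0$. Its slope is unbounded because $J(p)=\infty$, so $p$ decays faster than every power. The sequence $M_n=\sup_{r\ge r_0}r^np(r)^{1/4}$ is finite and log-convex. For a unit vector $e$ and $\|h\|_H\le1$,
\[
\|\partial_e^nh\|_\infty^2\le\int|\omega|^{2n}p(|\omega|)\,d\omega\le Cr_0^{2n}+M_n^2\int p(|\omega|)^{1/2}d\omega\le CM_n^2,
\]
with sums in place of integrals on the torus. For $r>r_0$, let $\theta$ be a subgradient of $\phi$ at $\log r$ and let $n=\lfloor\theta\rfloor$. Then $M_n\le r^\theta p(r)^{1/4}$, so $r^n/M_n\ge r^{-1}p(r)^{-1/4}$. The Denjoy--Carleman theorem therefore applies on every line.

(ii) Take $\varphi$ with small support and $|\hat\varphi(\omega)|\le Cp(\sqrt d\,|\omega|)$; we may take it real. By monotonicity of $p$, the function $h(x)=\prod_j\varphi(x_j)$ has $|\hat h(\omega)|\le Cp(|\omega|)$. Thus $|\hat h|^2/p$ is integrable, or summable on the torus, and $h$ and its translates lie in $H$.
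\end{proof}

\subsection{Posterior uncertainty}

\begin{lemma}[Variance at the queries]
\label{lem:count}
Consider a block of consecutive rounds and a partition of $\cS$ into $N$ cells. Suppose that the prior standard deviation of $f_t(x)-f_{t'}(x')$ is at most $u/2$ whenever $t,t'$ are in the block and $x,x'$ share a cell. Then, for every design, at most $N\lceil4\sigma^2/u^2\rceil$ rounds of the block have $\sigma_t(x_t)>u$. Consequently, uniformly over designs,
\begin{equation}
\lim_{\epsilon\to0}\ \limsup_{T\to\infty}\frac1T\sum_{t\le T}\sigma_t(x_t)=0 .
\label{eq:played}
\end{equation}
\end{lemma}

\begin{proof}
Fix the design. If the cell of $x_t$ was visited $m$ times earlier in the block, the mean of those observations estimates $f_t(x_t)$ with root mean square error at most $u/2+\sigma/\sqrt m$. This bounds $\sigma_t(x_t)$, and it is at most $u$ once $m\ge4\sigma^2/u^2$. For fixed $u$, continuity of the kernels allows a fixed partition and blocks of order $1/\epsilon$ rounds, which gives \eqref{eq:played}.
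\end{proof}

Let $\rho$ be the $\ell^1$ metric on the cube, and the discrete metric $\one\{x\ne x'\}$ on a finite set or the torus. Define
\[
\|h\|_\rho=\sup_{x\ne x'}\frac{|h(x)-h(x')|}{\rho(x,x')},\qquad
v_t=\sup_{x,x'}\sd_t\big(f_t(x)-f_t(x')\big),\qquad
\bar\sigma_t=\sup_x\sigma_t(x).
\]
Note that $v_t\le2\bar\sigma_t\le2$. Let $\BB$ be $\R^K$ on a finite set, a H\"older space of small exponent on the torus, and $C^2$ on the cube. Then $\E\|g\|_\BB^2<\infty$, and $\|\mu_t\|_\BB\le\E_t\|f_t\|_\BB$.

For each $a>0$, finite differences on a fine enough grid $X$ give $\|h\|_\rho\le C_a\sum_{x,x'\in X}|h(x)-h(x')|+a\|h\|_\BB$. Hence, for every event $A$ determined by $\mathcal H_{t-1}$,
\begin{equation}
\E\big[\|f_t-\mu_t\|_\rho\one_A\big]\le C_a\E[v_t\one_A]+Ca .
\label{eq:interp}
\end{equation}

\begin{lemma}[Low regret requires global accuracy]
\label{lem:learn}
For every $\theta>0$ there is $c>0$ such that, for all $\epsilon$, $\beta$ and $t$, the inequality $\E r_t\le c$ implies $\E v_t\le\theta$ and $\E\|f_t-\mu_t\|_\rho\le\theta$.
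\end{lemma}

\begin{proof}
We convert variance into regret as in \citet{bardou2025}. If $v_t>u$, then $\sd_t(f_t(x)-f_t(x_t))>u/2$ for some $x$. If also $\|\mu_t\|_\infty\le L$, then
\[
\E_tr_t\ge\E_t\big(f_t(x)-f_t(x_t)\big)_+\ge\E(u\xi/2-2L)_+=:c(u,L)>0,
\]
where $\xi$ is standard normal. Thus $\PP\{v_t>u\}\le\E\|g\|_\infty/L+\E r_t/c(u,L)$. This proves the first claim, and \eqref{eq:interp} gives the second.
\end{proof}

\section{Quasi-analytic drift on a finite set}
\label{app:time}

This appendix proves Theorem~\ref{thm:time}(i). For $M\ge1$, let $\chi(M,\epsilon)$ be the supremum of $\sigma_t(x)$ over all $t$, $x$ and designs in which $x$ is played at least $1/\epsilon$ times in the rounds $[t-M/\epsilon,t)$.

\begin{lemma}[Extrapolation]
\label{lem:extra}
If $J(p_T)=\infty$, then $\chi(M,\epsilon)\to0$ as $\epsilon\to0$ for each $M$. For $\kappa(s)=e^{-s^2/2}$ and every integer $1\le m\le1/(4\epsilon)$,
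\begin{equation}
\chi(M,\epsilon)\le\sigma\sqrt{2\epsilon}\,(8eM)^m+(2eM^2/m)^{m/2}.
\label{eq:chi}
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:variational}, $\chi(M,\epsilon)\le\sup\varphi(0)$. The supremum is over $\|\varphi\|_{\HH_T}\le1$ such that $|\varphi|\le\sigma\sqrt{2\epsilon}$ at $1/(2\epsilon)$ or more points of $\epsilon\mathbb Z\cap[-M,0]$. Any sequence of such functions with $\epsilon\to0$ has a subsequence that converges weakly and locally uniformly. The limit has infinitely many zeros in $[-M,0]$. Otherwise it would be bounded away from zero outside finitely many intervals of total length $1/4$, and these contain too few grid points. It therefore vanishes to infinite order at an accumulation point of its zeros, and is zero by Lemma~\ref{lem:qa}.

For the squared exponential kernel, $\|\varphi^{(m)}\|_\infty^2\le(2m-1)!!\le2^mm!$. Choose $m$ of the points above with consecutive spacings at least $1/(4m)$. Lagrange interpolation gives
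\[
|\varphi(0)|\le\sigma\sqrt{2\epsilon}\sum_{i=1}^m\frac{(4mM)^{m-1}}{(i-1)!\,(m-i)!}+\frac{M^m\sqrt{2^mm!}}{m!},
\]
and \eqref{eq:chi} follows from $m!\ge(m/e)^m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}(i)]
Fix an integer $n\ge1$, and put $N=\lceil n/\epsilon\rceil$ and $\chi=\chi(2n^2,\epsilon)$. We show that
\begin{equation}
\E r_{t^*}\le C(e^{-cn}+\chi)\qquad\text{for every }t^*>nN,
\label{eq:perround}
\end{equation}
with $c,C$ independent of $n$. We may assume that $n$ is large and $\chi$ is small, since otherwise \eqref{eq:perround} is trivial.

Let $t_k=t^*-(n-k)N$ for $0\le k\le n$. For $t_0\le t\le t^*$, let $B_t$ be the set of actions played at least $1/\epsilon$ times in the rounds $[t_0,t)$. These sets increase with $t$ and are determined by $\mathcal H_{t-1}$, and $\sigma_t\le\chi$ on $B_t$. At most $K\lceil1/\epsilon\rceil\le2KN/n$ of these rounds have $x_t\notin B_t$.

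\medskip\noindent\textbf{Step 1 (a calibration test).}
Let $B$ be a nonempty proper subset of $\cS$ and fix $j\notin B$. With $q=\Phi(-\sqrt\beta)<1/2$ and $a>0$, define
\[
\psi(y)=\min\{1,y_+/a\}-q,\qquad
w(f)=\Big(1-\frac{\max_B|f|}{a}\Big)_+,\qquad
\Psi_B(f)=w(f)\,\psi\big(f(j)-\max_Bf\big).
\]
Given values of $g$ on $B$ with $w(g)>0$, the variable $g(j)$ is Gaussian with mean $\mathcal O(a)$ and a fixed positive variance. The conditional mean of $\psi(g(j)-\max_Bg)$ thus tends to $1/2-q$ uniformly as $a\to0$. Fix $a$ so that $b_B:=\E\Psi_B(g)>0$. The function $\Psi_B$ is Lipschitz and bounded by one in absolute value.

Suppose $B_t=B$ and $x_t\in B$. By \eqref{eq:ucb}, $\mu_t(j)+\sqrt\beta\sigma_t(j)\le m_t:=\max_B\mu_t+\sqrt\beta\chi$. So $f_t(j)>m_t$ has posterior probability at most $q$, and $\E_t\psi(f_t(j)-m_t)\le0$. Replacing $f_t$ by $\mu_t$ on $B$ gives
\begin{equation}
\E_t\Psi_B(f_t)\le w(\mu_t)\,\E_t\psi(f_t(j)-m_t)+C\chi\le C\chi .
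\label{eq:test}
\end{equation}
For $B=\emptyset$ we put $\Psi_B=b_B=1$. Then $x_t\in B$ never occurs, so \eqref{eq:test} holds vacuously.

\medskip\noindent\textbf{Step 2 (concentration).}
Fix $k<n$ and a proper subset $B$, and let
\[
S=\max_{m\le N}\Big|\sum_{t=t_k}^{t_k+m-1}\big(\Psi_B(f_t)-b_B\big)\Big|\le2N .
\]
The sampled temporal kernel has spectral density $\epsilon^{-1}\sum_{l\in\mathbb Z}p_T(|\omega+2\pi l|/\epsilon)\le C/\epsilon$, by monotonicity of $p_T$. Hence the covariance matrix of the sequence $(f_t)$ has operator norm at most $C/\epsilon$. Each partial sum is a centered $C\sqrt N$-Lipschitz function of this sequence. By Gaussian concentration, it exceeds $b_BN/8$ in absolute value with probability at most $2e^{-cN\epsilon}$. The summands are bounded, so a union bound over a bounded number of values of $m$ gives
\[
\PP\{S>b_BN/4\}\le Ce^{-cn}.
\]

\medskip\noindent\textbf{Step 3 (the set $B_t$ grows).}
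Let $A=\{B_{t_k}=B\}$. On $A$, the rounds of $[t_k,t_{k+1})$ with $B_t=B$ form an initial segment. It is the whole block if $B_{t_{k+1}}=B$. Conditioning each term on $\mathcal H_{t-1}$ and using \eqref{eq:test},
\[
b_BN\,\PP\{A,\ B_{t_{k+1}}=B\}-\E[S\one_A]
\le\E\Big[\one_A\sum_{t=t_k}^{t_{k+1}-1}\one\{B_t=B\}\Psi_B(f_t)\Big]
\le\PP(A)\,N\Big(C\chi+\frac{2K}n\Big).
\]
Step 2 gives $\E[S\one_A]\le\PP(A)b_BN/4+CNe^{-cn}$. For large $n$ and small $\chi$ it follows that
\[
\PP\{B_{t_k}=B_{t_{k+1}}=B\}\le\tfrac12\PP\{B_{t_k}=B\}+Ce^{-cn}.
\]
Therefore $V_k=\E[4^{K-|B_{t_k}|}\one\{B_{t_k}\ne\cS\}]$ satisfies $V_{k+1}\le\frac34V_k+Ce^{-cn}$. This gives $\PP\{B_{t^*}\ne\cS\}\le V_n\le Ce^{-cn}$. Since \eqref{eq:ucb} implies $\E_tr_t\le(K+\sqrt\beta)\bar\sigma_t$, we obtain \eqref{eq:perround}.

Letting $\epsilon\to0$ and then $n\to\infty$ shows that $\beta$ suffices. For the squared exponential kernel take $n=\lceil\log^{0.22}(1/\epsilon)\rceil$, $M=2n^2$ and $m=\lceil2e^2M^2\rceil$. Then \eqref{eq:chi} gives $\chi\le\epsilon^{1/2-o(1)}+e^{-m/2}$, and the stated rate follows.
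\end{proof}

\section{Unique continuation from moving critical points}
\label{app:space}

This appendix proves the positive statements of Theorem~\ref{thm:space}. The domain is a torus or a cube, $J(p_S)=\infty$, and $\HH_T$ is the Sobolev space $H^{\nu+1/2}(\R)$ with an equivalent norm. Derivatives act on $x$, and $\HH_1$ is the unit ball of $\HH$. Balls are centered in $\cS$ and intersected with $\cS$. We write $|E|$ for the Lebesgue measure of $E\subset\R$. The suprema below are measurable, since the sets involved are defined by strict inequalities and $\HH_1$ is separable.

\subsection{Critical points avoid regular zero sets}

\begin{lemma}
\label{lem:transversal}
Fix a multi-index $\gamma$ and $b>0$, and let $\mathcal Q=\{\partial^\gamma h:h\in\HH_1\}$. For $q\in\mathcal Q$, let $E_q(\delta,b)$ be the set of times $s$ at which some $x\in\cS$ satisfies
\[
|\nabla F(x,s)|<\delta,\qquad|q(x,s)|<\delta,\qquad|\nabla q(x,s)|>b .
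\]
Then $\E\sup_{q\in\mathcal Q}|E_q(\delta,b)\cap[0,1]|\to0$ as $\delta\to0$.
\end{lemma}

\begin{proof}
\textbf{Step 1 (entropy).}
Uniformly over $\mathcal Q$, the functions $q$ and $\partial_jq$ are bounded in $C^m$ as functions of $x$, for every $m$, and in $H^{\nu+1/2}$ as functions of $s$. Piecewise polynomial interpolation in $x$ recovers them to accuracy $\mathcal O(\delta)$ from $\delta$-accurate values at $\mathcal O(\delta^{-d/m})$ nodes. A ball of $H^{\nu+1/2}[0,1]$ has uniform $\delta$-entropy $\mathcal O(\delta^{-1/(\nu+1/2)})$ \citep{birman1967}. Let $\mathcal N(\delta)$ be the covering number of $\mathcal Q$ in the norm $\sup_{\cS\times[0,1]}(|q|+|\nabla q|)$. Taking $m$ large gives
\begin{equation}
\log\mathcal N(\delta)=\mathcal O\big(\delta^{-d/m-1/(\nu+1/2)}\big)=o(\delta^{-1/\nu}).
\label{eq:entropy}
\end{equation}

\noindent\textbf{Step 2 (fresh randomness).}
For an integer $n$, let $\mathcal G_i$ be generated by $F(\cdot,s)$ for $s\le i/n$. Since the covariance is separable,
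\[
F(\cdot,i/n)=m_i+vg_i,
\]
where $m_i$ is $\mathcal G_{i-1}$-measurable, $g_i\sim\mathcal{GP}(0,k_S)$ is independent of $\mathcal G_{i-1}$, and $v^2$ is the prediction error of the scalar temporal process at lag $1/n$. Clearly $v\to0$ as $n\to\infty$. A smooth bump $\varphi$ on $[-1,1]$ with $\varphi(0)=1$ has $\|\varphi(n\,\cdot)\|_{\HH_T}\le Cn^\nu$ and $\varphi(ns)=0$ for $s\le-1/n$. Hence $v\ge cn^{-\nu}$.

Call $f$ \emph{$L$-regular} if its derivatives of order at most three have norm at most $L$ on $\cS$, and $|\nabla f|+s_{\min}(\nabla^2f)\ge1/L$ on $\cS$. Here $s_{\min}$ is the least singular value. A random field from $\R^d$ to $\R^d$ with $C^2$ paths and uniformly bounded one-point densities almost surely has no degenerate zero in a compact set \citep[Proposition~6.5]{azais2009}. Applied to $\nabla g$, this shows that $g$ is $L$-regular with probability tending to one as $L\to\infty$.

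If $f$ is $L$-regular and $r\le1/(2L)$, two points of $\{|\nabla f|\le r\}$ that lie within a small distance $c_L$ of each other are within $8Lr$, by Taylor's theorem. This set is therefore covered by $C_L$ balls of radius $r$.

\medskip\noindent\textbf{Step 3 (one function at one time).}
Fix $q\in\mathcal Q$ and $\theta\in(0,1)$. Let $I_i(q)$ indicate that $F(\cdot,i/n)$ and $g_i$ are $L$-regular and that $i/n\in E_q(\theta v,b/2)$. We claim that for all large $n$,
\begin{equation}
\PP\{I_i(q)=1\mid\mathcal G_{i-1}\}\le C\theta,
\label{eq:hit}
\end{equation}
where $C$ and the threshold for $n$ depend on $L,b,\gamma$ but not on $q$ or $\theta$.

Condition on $\mathcal G_{i-1}$. If the event is possible at all, there is an $L$-regular $f$ with $\|\nabla f-\nabla m_i\|_\infty\le Lv$. By Step 2, the set $\{|\nabla m_i|\le(L+1)v\}$ is then covered by $C$ balls of radius $v$. On the event, the point $x$ that witnesses $i/n\in E_q(\theta v,b/2)$ lies in this set.

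Consider one of these balls that contains a point with $|\nabla q|>b/2$, where $q$ is evaluated at time $i/n$. As $v$ is small, some $|\partial_jq|$ is at least $b/(4\sqrt d)$ throughout the ball. Divide the other $d-1$ coordinates into cells of side $\theta v$. Over each cell, the points of the ball with $|q|<\theta v$ form a set of diameter at most $C\theta v$. All possible witnesses are thus covered by $C\theta^{1-d}$ balls of radius $\theta v$, which are fixed given $\mathcal G_{i-1}$.

On the event, one of their centers $y$ has $|\nabla m_i(y)+v\nabla g_i(y)|\le(L+1)\theta v$. For each $y$ this has probability at most $C\theta^d$, since $\nabla g_i(y)$ has a bounded density. This proves \eqref{eq:hit}.

\medskip\noindent\textbf{Step 4 (all functions).}
Fix $a\in(0,1)$. Choose $L$ so that $g$ is $L$-regular with probability at least $1-a$, and then choose $\theta$ with $2(C\theta)^a\le e^{-1}$. Since $I_i(q)$ is $\mathcal G_i$-measurable, \eqref{eq:hit} gives
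\[
\PP\Big\{\sum_{i=0}^{n-1}I_i(q)\ge an\Big\}\le2^n(C\theta)^{an}\le e^{-n}.
\]
Put $\delta=\theta v/2$, which is at most $b/2$ for large $n$. By \eqref{eq:entropy} and $v\ge cn^{-\nu}$, there is a $\delta$-net in $\mathcal Q$ with $e^{o(n)}$ elements. If $q'$ is a net point within $\delta$ of $q$, then $E_q(\delta,b)\cap[0,1]\subset E_{q'}(\theta v,b/2)$. For large $n$, a union bound over the net therefore gives
\[
\E\sup_{q\in\mathcal Q}\frac1n\#\{0\le i<n:\ i/n\in E_q(\delta,b)\}\le3a+e^{-n+o(n)}\le4a .
\]
The law of $F$ and the class $\mathcal Q$ are invariant under time shifts, so the same bound holds for every shift of the grid. Averaging over shifts in $[0,1/n]$ bounds the expectation in the lemma by $4a$. That expectation is monotone in $\delta$, and $a$ was arbitrary.
\end{proof}

\begin{proposition}[Unique continuation]
\label{prop:uc}
For $u,\delta>0$, let
\[
Y(u,\delta)=\sup_{h\in\HH_1}\Big|\Big\{s\in[0,1]:\ \sup_\cS|h(\cdot,s)|>u,\ \ \min_{x\in\cS}\max\{|\nabla F(x,s)|,|h(x,s)|\}<\delta\Big\}\Big| .
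\]
Then $\E Y(u,\delta)\to0$ as $\delta\to0$, for every $u>0$.
\end{proposition}

\begin{proof}
There are $k\ge1$ and $\delta_k>0$ such that every $\varphi$ in the unit ball of $\HH_S$ with $\sup_\cS|\varphi|\ge u$ satisfies $\max_{|\gamma|\le k}|\partial^\gamma\varphi(x)|\ge\delta_k$ at every $x\in\cS$. Otherwise weak compactness and the Arzel\`a--Ascoli theorem would give a nonzero member of $\HH_S$ that vanishes to infinite order at a point, contrary to Lemma~\ref{lem:qa}.

Fix $a>0$. For $j=k-1,\dots,0$ in turn, choose $\delta_j<\delta_{j+1}$ so that the expectation in Lemma~\ref{lem:transversal}, with $\delta=\delta_j$ and $b=\delta_{j+1}/2$, is at most $a$ for every $|\gamma|=j$.

Let $s$ be counted in $Y(u,\delta_0)$ for the function $h$, with witness $x$, and put $A_j=\max_{|\gamma|\le j}|\partial^\gamma h(x,s)|$. Since $A_0<\delta_0$ and $A_k\ge\delta_k$, some $j<k$ has $A_j<\delta_j$ and $A_{j+1}\ge\delta_{j+1}$. Then $s\in E_{\partial^\gamma h}(\delta_j,\delta_{j+1}/2)$ for some $|\gamma|=j$. Hence $\E Y(u,\delta_0)\le k^da$, and $k$ does not depend on $a$.
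\end{proof}

\subsection{From unique continuation to regret}

\begin{proof}[Proof of the positive statements of Theorem~\ref{thm:space}]
On the torus put $\cS_0=\cS$, so that in both cases we must prove \eqref{eq:interior}. Let $A_t=\{x_t\in\cS_0\}$. For nonnegative variables $X_t$, write
\[
\langle X_t\rangle=\limsup_{\epsilon\to0}\ \limsup_{T\to\infty}\frac1T\sum_{t\le T}\E X_t .
\]

\noindent\textbf{Step 1 (queries are nearly critical).}
Let $e$ be a coordinate vector, and let $a>0$ be so small that $x_\pm=x_t\pm ae\in\cS$ on $A_t$. Put $L_t=\E_t\|f_t\|_{C^2}\ge\|\mu_t\|_{C^2}$. Comparing $x_t$ with $x_+$ and $x_-$ in \eqref{eq:ucb}, separately and then in sum, gives
\[
\mu_t(x_\pm)-\mu_t(x_t)\le\sqrt\beta\,\sigma_t(x_t),\qquad
\sigma_t(x_+)+\sigma_t(x_-)\le2\sigma_t(x_t)+L_ta^2/\sqrt\beta .
\]
The second inequality is where $\beta>0$ is used. By Taylor's theorem,
\[
a|\partial_ef_t(x_t)|\le\max_\pm f_t(x_\pm)-f_t(x_t)+a^2\|f_t\|_{C^2}.
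\]
Since $\E_t|f_t(x)-\mu_t(x)|\le\sigma_t(x)$, it follows that $\E_t|\nabla f_t(x_t)|\le C(\sigma_t(x_t)/a+aL_t)$ on $A_t$. Using \eqref{eq:played} and then letting $a\to0$,
\begin{equation}
\big\langle|\nabla f_t(x_t)|\one_{A_t}\big\rangle=0 .
\label{eq:critical}
\end{equation}

\noindent\textbf{Step 2 (nearly critical queries reveal the whole function).}
Fix $u,\delta>0$, and choose $\ell\in(0,1]$ with $\sqrt{2-2\kappa(s)}\le u$ for $|s|\le\ell$. Call round $t$ \emph{bad} if $|\nabla f_t(x_t)|<\delta/2$ and $\bar\sigma_t>2u$. Consider any block of $\lfloor\ell/\epsilon\rfloor$ rounds, and shift time so that it starts at $s=0$.

If the block has bad rounds, let $t^*$ be the last one. By \eqref{eq:variational}, there is $h\in\HH_1$ with
\[
\sup_\cS|h(\cdot,\epsilon t^*)|>2u,\qquad\sum_{t<t^*}h(x_t,\epsilon t)^2\le\sigma^2 .
\]
By the choice of $\ell$, $\sup_\cS|h(\cdot,s)|>u$ for all $s\in[0,\ell]$. All but $1+4\sigma^2/\delta^2$ of the bad rounds of the block have $|h(x_t,\epsilon t)|<\delta/2$.

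The class $\HH_1$ is equicontinuous and $\nabla F$ is uniformly continuous on $\cS\times[0,1]$. So, outside an event whose probability tends to zero with $\epsilon$ uniformly over blocks, each of these rounds contributes the interval $[\epsilon t,\epsilon t+\epsilon)$ to the set that defines $Y(u,\delta)$. The block then has at most $1+4\sigma^2/\delta^2+Y(u,\delta)/\epsilon$ bad rounds. By stationarity,
\[
\big\langle\one\{t\text{ is bad}\}\big\rangle\le\E Y(u,\delta)/\ell .
\]
With \eqref{eq:critical} and Markov's inequality, this gives $\langle\bar\sigma_t\one_{A_t}\rangle\le2u+\E Y(u,\delta)/\ell$. Let $\delta\to0$ using Proposition~\ref{prop:uc}, and then let $u\to0$. We obtain $\langle\bar\sigma_t\one_{A_t}\rangle=0$.

\medskip\noindent\textbf{Step 3 (regret).}
By \eqref{eq:ucb}, $r_t\le C\|f_t-\mu_t\|_\rho+\sqrt\beta\,\bar\sigma_t$. Now \eqref{eq:interp} and Step 2 give $\langle r_t\one_{A_t}\rangle\le Ca$ for every $a>0$, which is \eqref{eq:interior}.
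\end{proof}

\section{Lower bounds}
\label{app:lower}

In this appendix $J(p_T)<\infty$, and on the torus also $J(p_S)<\infty$. We choose a point $o$, a set $U\ni o$ and a function $g_0\in\HH_S$ such that
\begin{equation}
g_0(o)-g_0(x)\ge3\rho(x,o)\qquad\text{for all }x\notin U .
\label{eq:trap}
\end{equation}
\begin{itemize}[leftmargin=4ex,itemsep=0pt]
\item On a finite set, take any $o$, $U=\{o\}$ and $g_0=3\cdot\one_U$.
\item On the torus, take $o=0$, $U=\{\cos x_1\ge0\}$ and $g_0=3\cos x_1$.
\item On the cube, take $o=0$, $U=\{o\}$ and $g_0=A\prod_j\sin(x_j+1)/(x_j+1)$ with $A$ large. This function has a bounded, compactly supported Fourier transform, and its partial derivatives are negative on $\cS$.
\end{itemize}

In each case some $b\in\HH_S$ vanishes on $U$ but not at some point $x^\dagger\in\cS$. This follows from positive definiteness on a finite set or the cube, and from Lemma~\ref{lem:qa}(ii) on the torus. For $\tau>0$, the same lemma gives $\varphi\in\HH_T$ supported in $[-\tau,\tau]$ with $\varphi(0)\ne0$. Put $n=\lceil\tau/\epsilon\rceil$. If $x_{t-n},\dots,x_{t-1}\in U$, then $b(x)\varphi(s-\epsilon t)$ vanishes at every past query. By \eqref{eq:variational}, there is $v(\tau)>0$ such that
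\begin{equation}
x_{t-n},\dots,x_{t-1}\in U\quad\Longrightarrow\quad\sigma_t(x^\dagger)\ge v(\tau)\ \text{ and }\ v_t\ge v(\tau).
\label{eq:blind}
\end{equation}

\subsection{A window in which the posterior barely moves}

\begin{lemma}
\label{lem:window}
There are $p_0,L>0$ such that for every $\zeta\in(0,1/2]$ there are $\tau,c_1>0$ with the following property. Let $\epsilon\le\tau$, $\beta\ge0$, $n=\lceil\tau/\epsilon\rceil$ and $I=\{t_0,\dots,t_0+2n\}$, and suppose $\E r_{t_0}\le c_1$. Then on an event $\mathcal E$ of probability at least $p_0$ we have $\|\mu_{t_0}\|_\BB\le L$ and, for all $t\in I$ and $x\notin U$,
\[
\|\mu_t-\mu_{t_0}\|_\rho\le\zeta,\qquad
\sd_t\big(f_t(x)-f_t(o)\big)\le3\zeta\rho(x,o),\qquad
\mu_t(o)-\mu_t(x)\ge\rho(x,o).
\]
\end{lemma}

\begin{proof}
The support of a Gaussian measure contains its RKHS, so $4p_0:=\PP\{\|g-g_0\|_\rho\le1\}>0$. Put $L=\E\|g\|_\BB/p_0$ and $Z=\max_{t\in I}\|f_t-\mu_{t_0}\|_\rho$. Then
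\[
\E Z\le\E\|f_{t_0}-\mu_{t_0}\|_\rho+\E\sup_{0\le s\le4\tau}\|F(\cdot,s)-F(\cdot,0)\|_\rho .
\]
By Lemma~\ref{lem:learn} and path continuity, we can choose $c_1$ and $\tau$ so that $\E Z\le p_0\zeta$. Let $\mathcal E$ be the event that
\[
\|f_{t_0}-g_0\|_\rho\le1,\qquad\|\mu_{t_0}\|_\BB\le L,\qquad Z\le\zeta,\qquad\max_{t\in I}\E_tZ\le\zeta .
\]
The inequalities of Markov and Doob give $\PP(\mathcal E)\ge p_0$.

On $\mathcal E$ we have $\|\mu_t-\mu_{t_0}\|_\rho\le\E_tZ\le\zeta$, and hence $\E_t\|f_t-\mu_t\|_\rho\le2\zeta$. The standard deviation of a centered Gaussian is $\sqrt{\pi/2}$ times its mean absolute value, which gives the second bound. Finally $\|\mu_t-g_0\|_\rho\le1+2\zeta\le2$, and \eqref{eq:trap} gives the third.
\end{proof}

\begin{proposition}[Bounded $\beta$]
\label{prop:bounded}
For every $\beta_0$ there are $c,\epsilon_0>0$ such that $\Rlo(\epsilon,\beta)\ge c$ for all $\beta\le\beta_0$ and $\epsilon\le\epsilon_0$.
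\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:window} with $3\zeta\sqrt{\beta_0}<1$, and suppose $\E r_{t_0}\le c_1$. On $\mathcal E$, for $t\in I$ and $x\notin U$,
\[
\sqrt\beta\big(\sigma_t(x)-\sigma_t(o)\big)\le\sqrt\beta\,\sd_t\big(f_t(x)-f_t(o)\big)<\mu_t(o)-\mu_t(x).
\]
So all queries in $I$ lie in $U$, and \eqref{eq:blind} gives $\E v_{t_0+2n}\ge p_0v(\tau)$. By Lemma~\ref{lem:learn}, $\E r_{t_0+2n}\ge c_2>0$. Thus $\E r_{t_0}+\E r_{t_0+2n}\ge\min\{c_1,c_2\}$ for every $t_0$. Averaging over $t_0$ completes the proof.
\end{proof}

Proposition~\ref{prop:bounded} contains both negative statements of Theorem~\ref{thm:space}.

\subsection{The sharp exponent}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Here $U=\{o\}$. Fix $\zeta\le1/2$ with $(1+3\zeta)^2<1+\eta$, and take $\tau,c_1$ from Lemma~\ref{lem:window}. By Proposition~\ref{prop:bounded}, it is enough to treat $\beta\ge\beta_0$ for a large $\beta_0$ that does not depend on $\epsilon$. Suppose $\E r_{t_0}\le c_1$ and work on $\mathcal E$.

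\medskip\noindent\textbf{Step 1 (a rival is tried).}
Let $t_1=t_0+2n$, and suppose that $o$ is played in all rounds of $[t_0+n,t_1)$. Then $\sigma_{t_1}(x^\dagger)\ge v(\tau)$ by \eqref{eq:blind}. Averaging the last $\lceil\epsilon^{-1/2}\rceil$ observations and using \eqref{eq:holder} shows that $\sigma_{t_1}(o)\le v(\tau)/2$ for small $\epsilon$. Also $\mu_{t_1}(o)-\mu_{t_1}(x^\dagger)\le C$ on $\mathcal E$. So $x_{t_1}\ne o$ if $\beta_0$ is large. In every case, some $t\in[t_0+n,t_1]$ has $x:=x_t\ne o$.

Write $D_xh=(h(o)-h(x))/\rho(x,o)$ and $m=D_x\mu_t\ge1$. Comparing $x$ with $o$ in \eqref{eq:ucb} gives
\[
\sd_t(D_xf_t)\ge m/\sqrt\beta .
\]

\noindent\textbf{Step 2 (the rival was already plausible).}
Put $x'=x$ if $\rho(x,o)\ge1/\beta$. Otherwise $\cS$ is the cube, and we put $x'=x/(\beta\|x\|_1)$. In both cases $\rho(x',o)\ge1/\beta$ and $|D_xh-D_{x'}h|\le C\|h\|_\BB/\beta$.

Consider the rounds $t'\le t$ with $\epsilon(t-t')\le\beta^{-1/\alpha}$. There are at least $\beta^{-1/\alpha}/\epsilon$ of them, and they lie in $I$ if $\beta_0^{-1/\alpha}\le\tau$. By \eqref{eq:holder}, for fixed values of $x,t,t'$, the prior standard deviation of $D_xf_t-D_{x'}f_{t'}$ is at most $C/\beta$. For every design, further observations only reduce variances. Hence
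\[
s':=\sd_{t'}(D_{x'}f_{t'})\ge\frac m{\sqrt\beta}-\frac C\beta .
\]
Passing through $\mu_{t_0}$ and using Lemma~\ref{lem:window},
\[
m':=D_{x'}\mu_{t'}\le m+2\zeta+CL/\beta .
\]
For large $\beta_0$ these bounds give $s'\ge1/(2\sqrt\beta)$ and $m'/s'\le(1+3\zeta)\sqrt\beta$.

\medskip\noindent\textbf{Step 3 (regret).}
On $\mathcal E$, the point $o$ maximizes $\mu_{t'}$. Therefore
\[
\E_{t'}r_{t'}\ge\E_{t'}\max_\cS f_{t'}-\mu_{t'}(o)\ge\sup_{y\in\cS}\E_{t'}\big(f_{t'}(y)-f_{t'}(o)\big)_+ .
\]
This is a pathwise statement about the posterior at time $t'$. We may thus evaluate the supremum at $y=x'$, even though $x'$ is identified later. The result is
\[
\E_{t'}r_{t'}\ge\rho(x',o)\,s'\,\Phi(-m'/s'-1)\ge\tfrac12\beta^{-3/2}\,\Phi\big(-(1+3\zeta)\sqrt\beta-1\big).
\]
Summing over $t'$ gives a lower bound for $\sum_{t\in I}\E_tr_t$ on $\mathcal E$. Taking expectations and using $|I|\le5\tau/\epsilon$,
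\[
\frac1{|I|}\sum_{t\in I}\E r_t\ge c\beta^{-3/2-1/\alpha}\,\Phi\big(-(1+3\zeta)\sqrt\beta-1\big)\ge c\,e^{-(1+\eta)\beta/2}.
\]
For every $t_0$, either this holds or $\E r_{t_0}>c_1$. Averaging over $t_0$ proves the theorem.
\end{proof}

\section{Regret bounds on a finite set}
\label{app:markov}

Let $X_t=\sum_{x\in\cS}(|f_t(x)-\mu_t(x)|-\sqrt\beta\sigma_t(x))_+$. A Gaussian tail integral and \eqref{eq:ucb} give
\begin{equation}
\E X_t\le Ke^{-\beta/2},\qquad r_t\le2\sqrt\beta\,\sigma_t(x_t)+X_t .
\label{eq:basic}
\end{equation}
Together with \eqref{eq:played}, this proves the upper bound in Theorem~\ref{thm:time}(ii).

Now let $\kappa(s)=e^{-|s|/2}$. We use two facts about this model. First, $2-2\kappa(s)\le|s|$. For $u\le1$, Lemma~\ref{lem:count} therefore shows that in any block of $N_u=\lceil u^2/(4\epsilon)\rceil$ rounds,
\begin{equation}
\frac1{N_u}\#\{t:\ \sigma_t(x_t)>u\}\le\min\{1,C\epsilon/u^4\}.
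\label{eq:fraction}
\end{equation}
Second, for $t\ge t_0$ we can write $f_t=e^{-\epsilon(t-t_0)/2}(f_{t_0}+W_t)$, where $W$ is a Gaussian martingale independent of $f_{t_0}$. By Doob's inequality,
\begin{equation}
\E\max_{t_0\le t\le t_0+m}\|W_t\|_\infty\le C\sqrt{\epsilon m}\qquad\text{whenever }\epsilon m\le1 .
\label{eq:walk}
\end{equation}

\begin{proof}[Proof of \eqref{eq:markov_up}]
Let $G_t$ be the gap between the two largest values of $f_t$. If $r_t>4\sqrt\beta\sigma_t(x_t)$, then $r_t\le2X_t$ by \eqref{eq:basic}. If $r_t>0$, then $r_t\ge G_t$. Hence, with $u$ ranging over $1/2,1/4,\dots$,
\[
r_t\le2X_t+\sum_u8\sqrt\beta\,u\,\one\{\sigma_t(x_t)>u,\ G_t\le8\sqrt\beta\,u\}.
\]
For each $u$, divide time into blocks of $N_u$ rounds. If $G_t\le8\sqrt\beta u$ somewhere in the block that starts at $t_0$, then $G_{t_0}\le16\sqrt\beta u+2\max_t\|W_t\|_\infty$. Since $k_S$ is positive definite, $\PP\{G_{t_0}\le y\}\le Cy$. By independence and \eqref{eq:walk}, the event has probability at most $C\sqrt\beta u$. The bound \eqref{eq:fraction} holds pathwise, so
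\[
\Rup(\epsilon,\beta)\le2Ke^{-\beta/2}+C\beta\sum_uu^2\min\{1,\epsilon/u^4\}\le C\big(e^{-\beta/2}+\beta\sqrt\epsilon\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:markov_lo}]
Put $u=\epsilon^{1/4}$ and $\Delta=\min\{1,\sqrt\beta u\}$, so that $u=o(\Delta)$ uniformly over the stated range of $\beta$. Choose $C_0\ge2$ so that, for small $\epsilon$, \eqref{eq:fraction} at level $C_0u$ is at most $1/2$. Put $N=N_{C_0u}$, which is of order $\epsilon^{-1/2}$. Let $I$ be any interval of $(k+1)N$ rounds, for a constant $k$ chosen below. Let $t_0$ be its first round and $I'$ its last $N$ rounds.

Fix an action $j$ and put $\Gamma_t=\max f_t-f_t(j)$. With probability at least $c\Delta$ we have $\Gamma_{t_0}\in[\Delta/2,3\Delta/4]$. By \eqref{eq:walk}, the independent event $\max_I\|W_t\|_\infty\le\Delta/16$ has probability at least $1/2$ for small $\epsilon$. When both occur,
\begin{equation}
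\Delta/4\le\Gamma_t\le\Delta\qquad\text{for all }t\in I .
\label{eq:tie}
\end{equation}

Call round $t$ \emph{accurate} if $|f_t-\mu_t|\le0.8\sqrt\beta\sigma_t$ on all of $\cS$. A round fails to be accurate with probability at most $Ke^{-0.32\beta}\le K\epsilon^{0.288}=o(\Delta)$. By Markov's inequality, more than half the rounds of $I'$ are accurate, except with probability $o(\Delta)$. So with probability at least $c\Delta$, \eqref{eq:tie} holds and some accurate $t\in I'$ has $\sigma_t(x_t)\le C_0u$. In that round, \eqref{eq:ucb} gives
\[
f_t(j)+0.2\sqrt\beta\,\sigma_t(j)\le f_t(x_t)+1.8\sqrt\beta\,\sigma_t(x_t),
\]
and therefore $\sigma_t(j)\le C_1u$ with $C_1=5+9C_0$.

Let $n_j$ be the number of plays of $j$ in $I$. The function
\[
h(x,s)=\one\{x=j\}\Big(1-\frac{|s-\epsilon t|}{\epsilon kN}\Big)_+
\]
vanishes before $I$. Since $\HH_T=H^1(\R)$ and $\epsilon kN\le1$ for small $\epsilon$, it has $\|h\|_\HH^2\le C_2/(k\sqrt\epsilon)$, with $C_2$ independent of $k$. By \eqref{eq:variational},
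\[
\frac1{C_1^2\sqrt\epsilon}\le\frac1{\sigma_t(j)^2}\le\frac{C_2}{k\sqrt\epsilon}+\frac{n_j}{\sigma^2}.
\]
Taking $k\ge2C_1^2C_2$ gives $n_j\ge c|I|$. Each of these plays costs at least $\Delta/4$ by \eqref{eq:tie}. Thus $\sum_{t\in I}\E r_t\ge c\Delta^2|I|$ for every such interval, which proves \eqref{eq:markov_lo}.
\end{proof}

\end{document}
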